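\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\HPhi}{H_{\Phi}}
\newcommand{\fR}{\mathfrak{R}}
\newcommand{\FM}{\mathscr{F}_M}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\defeq}{\triangleq}
\newcommand{\av}[1]{\langle #1\rangle}

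\begin{document}
\title{Uncomputable Matrix $\Phi$-Entropic Measures of Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The matrix $\Phi$-ribbon and the matrix $\Phi$-strong data processing inequality (SDPI) constant of Wang and Gohari are single-letter measures of dependence that range over matrices of every dimension. We ask whether they can be computed. For quadratic $\Phi$, the SDPI constant is the squared maximal correlation. We prove that no algorithm approximates the SDPI constant to a prescribed accuracy, and none decides membership in the ribbon, in two cases. In the first, $\Phi$ is any non-quadratic function in the matrix subadditivity class with a compact domain and a bounded second derivative. In the second, $\Phi(t)=t^\alpha$ on $[0,\infty)$ with $\alpha_0<\alpha<2$, for an absolute constant $\alpha_0<2$. The alphabet sizes can be bounded by an absolute constant. In both cases no single dimension suffices for all sources on these alphabets, and some SDPI that holds for matrices of every size fails in a $\mathrm{II}_1$ factor. The functions $t\log t$ and $t^\alpha$, $1<\alpha\le\alpha_0$, are covered on compact subintervals of $(0,\infty)$, but not on the whole half-line.
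\end{abstract}

\section{Introduction}

A measure of dependence \emph{tensorizes} if it takes the same value on a source and on any number of independent copies of that source. Such a measure turns a question about arbitrarily long blocks into an optimization over a single letter, which one then expects to be able to carry out. This paper shows that the expectation can fail for the matrix measures of Wang and Gohari \cite{WG}.

The classical examples are the maximal correlation and the hypercontractivity ribbon \cite{AG}. Beigi and Gohari \cite{BG18} placed both in the family of $\Phi$-ribbons, whose boundary slopes are $\Phi$-SDPI constants (see also \cite{Rag}). Each of these involves finitely many real variables. Wang and Gohari replaced the scalar $\Phi$-entropy with the matrix $\Phi$-entropy of Chen and Tropp \cite{CT},
\[
\HPhi(F)\defeq\tr\big(\E[\Phi(F)]-\Phi(\E[F])\big).
\]
We omit the usual factor $1/d$, which cancels in what follows. The \emph{matrix $\Phi$-ribbon} $\fR^M_\Phi(X;Y)$ consists of the pairs $(\lambda_1,\lambda_2)\in[0,1]^2$ such that
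\[
\lambda_1\HPhi(\E[F|X])+\lambda_2\HPhi(\E[F|Y])\le\HPhi(F)
\]
for all matrix-valued $F(X,Y)$ of all dimensions. The \emph{matrix $\Phi$-SDPI constants} are
\[
\eta^{M,d}_\Phi(X;Y)\defeq\sup\frac{\HPhi(\E[F|Y])}{\HPhi(F)},\qquad
\eta^M_\Phi(X;Y)\defeq\sup_{d\ge1}\eta^{M,d}_\Phi(X;Y),
\]
where the first supremum runs over $d\times d$ functions $F(X)$ with $\HPhi(F)>0$. For $\Phi$ in the matrix subadditivity class $\FM$, Wang and Gohari prove that these measures tensorize and obey data processing. They evaluate $\eta^M_\Phi$ for several sources, and for every source when $\Phi(t)=t^2$. They leave open whether the dimension matters at all for $\Phi\in\FM$ \cite[Remark 4]{WG}. We ask whether there is \emph{any} procedure that evaluates $\eta_\Phi^M$.

The closest earlier work concerns dimension bounds. Beigi and Gohari \cite{BG14} asked how large a quantum auxiliary $F$ must be to maximize a difference $I(F;Y)-I(F;Z)$, and Stav \cite{Stav} recently showed that the input alphabet gives no bound. In that problem both the added term and the subtracted term can be designed. In an SDPI the subtracted term is always a multiple of $\HPhi(F)$. Undecidability is known for classical information inequalities \cite{Li,Bag}, where the alphabets are unbounded. Uncomputability has recently been shown for quantum capacity \cite{QCap} and Gaussian network capacity \cite{GNet}, which are limits over the block length. The quantities studied here are already single-letter, and they depend on a classical source of fixed size.

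We work under either of two assumptions.
\begin{enumerate}[(A)]
\item $\Phi\in\FM$ is defined on a compact interval, and $\Phi''$ is bounded and not constant.
\item $\Phi(t)=t^\alpha$ on $[0,\infty)$ with $\alpha_0<\alpha<2$, where $\alpha_0<2$ is the absolute constant of Proposition~\ref{prop:rigid}.
\end{enumerate}
For example, (A) holds for $t\log t$ and for every $t^\alpha$, $1<\alpha<2$, on $[a,b]$ with $0<a<b$. Under (A) or (B) we obtain the following.
\begin{enumerate}[(i)]
\item The constant $\eta^M_\Phi$ is uncomputable and membership in $\fR^M_\Phi$ is undecidable, already on alphabets of a fixed size. Thus, among functions in $\FM$ with a compact domain and a bounded second derivative, $\eta_\Phi^M$ is computable exactly when $\Phi$ is quadratic.
\item For every $d$, some source on these alphabets has $\eta^{M,d}_\Phi<\eta^M_\Phi$. This answers the question of Wang and Gohari.
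\item Some SDPI on these alphabets holds in every matrix dimension and fails in a $\mathrm{II}_1$ factor.
\end{enumerate}
The proofs start from the theorem $\mathrm{MIP}^*=\mathrm{RE}$ \cite{JNVWY}. The main step is to construct an entropy ratio that is nearly maximized by \emph{every} family of $m$ projections, commuting or not, and to prove that its near-maximizers are rigid, uniformly in the dimension. A small perturbation of the channel then optimizes a prescribed quadratic form in the projections.

\subsection{Organization}
Section~\ref{sec:main} states the results. Section~\ref{sec:gram} gives an undecidable problem about Gram matrices of a fixed size, and Section~\ref{sec:red} reduces it to matrix $\Phi$-SDPI constants. The two propositions behind the reduction are proved in the appendices.

\subsection{Notations}
We put $[n]\defeq\{1,\dots,n\}$. For matrices, $\av{A,B}\defeq\tr(A^*B)$, $\|A\|$ is the Hilbert--Schmidt norm, $\dist$ is the associated distance, and $\|A\|_\infty$ is the operator norm. A Hermitian $A$ has positive and negative parts $A_\pm\ge0$. PSD stands for positive semidefinite. A tracial von Neumann algebra carries a faithful normal tracial state $\tau$. For $F$ with values in such an algebra, $\HPhi(F)$ is defined with $\tau$ in place of $\tr$. A source is \emph{rational} if all entries of $p_{XY}$ are rational, and its \emph{size} is $\max\{|\mathcal X|,|\mathcal Y|\}$.

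\section{Uncomputability of matrix $\Phi$-SDPI constants and matrix $\Phi$-ribbons}\label{sec:main}

\subsection{Preliminaries on matrix $\Phi$-entropy}

Let $\Phi$ be continuous, convex and not affine on an interval $\cI\subseteq[0,\infty)$, and twice continuously differentiable in its interior. By continuity, $\eta^{M,d}_\Phi$ is unchanged if the spectra of $F$ are confined to the interior of $\cI$. We impose this whenever we take derivatives. If $M$ has eigenvalues $x_i$, then in its eigenbasis
\[
Q_M(A,B)\defeq\tr\big(A\,\mathsf D\Phi'(M)[B]\big)=\sum_{i,j}\Phi'^{[1]}(x_i,x_j)\overline{A_{ij}}B_{ij},
\qquad
\Phi'^{[1]}(x,y)\defeq\int_0^1\Phi''(tx+(1-t)y)\,dt,
\]
for Hermitian $A,B$. We write $Q_M(A)\defeq Q_M(A,A)$. Taylor's formula gives
\begin{equation}\label{eq:breg}
D(F\|M)\defeq\tr\big(\Phi(F)-\Phi(M)-\Phi'(M)(F-M)\big)=\int_0^1(1-t)\,Q_{M+t(F-M)}(F-M)\,dt,
\end{equation}
and $\HPhi(F)=\E[D(F\|\E[F])]$.

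The class $\FM$ consists of those $\Phi$ for which $(M,A)\mapsto Q_M(A)$ is jointly convex in every dimension \cite{CT,CH,WG}. In this class $\Phi''>0$ and $1/\Phi''$ is concave. As in \cite{WG}, joint convexity applied to $(M,A/(1-s))$ and $(M',0)$ yields
\begin{equation}\label{eq:compare}
Q_{(1-s)M+sM'}(A)\le\frac{Q_M(A)}{1-s},\qquad 0\le s<1.
\end{equation}

\subsection{Main results}

\begin{theorem}\label{thm:main}
There is an absolute constant $n_0$ with the following property. If $\Phi$ satisfies (A) or (B), then no algorithm, given a rational source of size at most $n_0$ and a rational $\gamma>0$, always returns a number within $\gamma$ of $\eta^M_\Phi(X;Y)$.
\end{theorem}

For quadratic $\Phi$, in contrast, $\eta^M_\Phi$ is the squared maximal correlation \cite[Corollary 20]{WG}, which is an eigenvalue of an explicit matrix.

\begin{corollary}\label{cor:ribbon}
If $\Phi$ satisfies (A) or (B), then it is undecidable whether a rational point belongs to $\fR^M_\Phi(X;Y)$, for rational sources of size at most $n_0$.
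\end{corollary}
\begin{proof}
Let $\mu$ be the least positive entry of $p_{XY}$, and put $F_X=\E[F|X]$. By \cite[Theorem 18]{WG}, for every $\delta>0$ and in every dimension,
\[
\HPhi(\E[F|Y])\le\HPhi(\E[F_X|Y])+\delta\HPhi(F_X)+K_\delta\big(\HPhi(F)-\HPhi(F_X)\big),
\qquad K_\delta=1+\frac{\pi^2}{4\delta\mu^2}.
\]
Fix a rational $c\in[0,1]$ and an integer $n\ge K_\delta$. If $\eta^M_\Phi\le c-\delta$, this inequality puts $(1-c/n,1/n)$ in the ribbon. If that point is in the ribbon, then functions of $X$ alone show that $\eta^M_\Phi\le c$. Testing a grid of values of $c$ would therefore approximate $\eta^M_\Phi$, contrary to Theorem~\ref{thm:main}.
\end{proof}

\begin{theorem}\label{thm:dim}
Suppose that $\Phi$ satisfies (A) or (B). For every $d$, some rational source of size at most $n_0$ has $\eta^{M,d}_\Phi<\eta^M_\Phi$. Under (B) with rational $\alpha$, moreover, no computable function $d(p_{XY},\gamma)$ guarantees $\eta^M_\Phi-\eta^{M,d}_\Phi\le\gamma$ for all these sources.
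\end{theorem}

\begin{theorem}\label{thm:vn}
Suppose that $\Phi$ satisfies (A) or (B). There are a rational source of size at most $n_0$ and a self-adjoint function $F(X)$, with values in a $\mathrm{II}_1$ factor and spectra in $\cI$, such that
\[
\HPhi(\E[F|Y])>\eta^M_\Phi(X;Y)\,\HPhi(F).
\]
\end{theorem}

The three theorems are proved in Subsection~\ref{sec:proofs}.

\section{Gram matrices of a fixed size}\label{sec:gram}

\begin{definition}
A \emph{projection system} $\Sigma$ consists of a partition of some set $[k]$ into blocks and a set $\mathcal E\subseteq[k]^2$ containing every pair of distinct indices from a common block. A \emph{solution} is a family of projections $p_1,\dots,p_k$ that sum to $1$ on each block and satisfy $p_ip_j=0$ for $(i,j)\in\mathcal E$. We call $\Sigma$ \emph{approximately solvable} if it has a solution in a tracial ultraproduct of matrix algebras.
\end{definition}

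A synchronous game gives such a system: blocks are questions, indices are question--answer pairs, and $\mathcal E$ lists the losing pairs. Solutions in matrices, in matrix ultraproducts and in tracial von Neumann algebras correspond respectively to perfect finite-dimensional strategies, entangled value one, and perfect commuting-operator strategies \cite{PSSTW,KPS}. In this language, $\mathrm{MIP}^*=\mathrm{RE}$ and the resulting refutation of Connes' embedding conjecture read as follows.

\begin{fact}[\cite{JNVWY}; see also {\cite[Section 2.2]{CM}}]\label{fact:mip}
An algorithm maps each Turing machine $T$ to a projection system $\Sigma_T$. If $T$ halts, then $\Sigma_T$ has a solution in matrices. If $T$ does not halt, then $\Sigma_T$ is not approximately solvable. Moreover, some projection system has a solution in a tracial von Neumann algebra without being approximately solvable.
\end{fact}

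Let $\cC^d$ be the convex cone generated by the $m\times m$ matrices $(\tr N_sN_t)_{s,t}$, where $N_1,\dots,N_m$ are $d\times d$ PSD matrices. This cone is closed, since its elements of trace one form the convex hull of a compact set. Let $\cC^\infty$ be the closure of $\bigcup_d\cC^d$. The union is the completely positive semidefinite cone, whose connection with quantum correlations is developed in \cite{LP,SV}.

\begin{proposition}\label{prop:gram}
There are an absolute constant $m$ and an algorithm that maps each projection system $\Sigma$ to a subspace $\cL_\Sigma$ of the real symmetric $m\times m$ matrices, given by rational equations, with the following properties.
\begin{enumerate}[\rm(i)]
\item If $\Sigma$ has a solution in a tracial von Neumann algebra $\cN$, then some matrix algebra over $\cN$ contains projections $P_1,\dots,P_m$, not all zero, with $(\tau(P_sP_t))_{s,t}\in\cL_\Sigma$.
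\item If $\Sigma$ is not approximately solvable, then $\cC^\infty\cap\cL_\Sigma=\{0\}$.
\end{enumerate}
\end{proposition}

Appendix~\ref{app:gram} contains the proof. Fu, Miller and Slofstra \cite{FMS} proved that exact membership is undecidable for quantum correlations of a fixed size. In their reduction, membership corresponds to non-halting, which is compatible with approximating the set. We need the opposite correspondence. Fixing $m$ is also what allows us to treat (B).

\section{From Gram matrices to strong data processing}\label{sec:red}

\subsection{Weakly dependent sources}

Let $X=(S,W)$, where $S$ is uniform on $[m]$ and $W\sim\operatorname{Bern}(\theta)$ is independent of $S$, with $0<\theta<1$. Fix a real $\lambda$. Given $F=F(X)$, put
\[
M\defeq\E[F],\qquad N_s\defeq\E[F|S=s],\qquad A_s\defeq F(s,1)-F(s,0),\qquad B_s\defeq A_s+\lambda(N_s-M),
\]
and let $Z(F)\defeq(Q_M(B_s,B_t))_{s,t\in[m]}$. For a real positive definite $m\times m$ matrix $G$, define
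\[
V^d(G,\theta,\lambda)\defeq\sup\frac{\av{G,Z(F)}}{m\HPhi(F)},\qquad V^\infty\defeq\sup_dV^d,
\]
where $F$ ranges over nonconstant $d\times d$ functions. We write $\kappa^d(\theta)$ for the same quantity with $m=1$ and $G=1$, in which $\lambda$ plays no role.

\begin{lemma}\label{lem:weak}
Let $\Phi\in\FM$ and $m\ge1$, and let $G,\theta,\lambda$ be rational. One can compute rationals $c,L>0$ and, for each rational $0<\xi<1/L$, a rational source $(X,Y_\xi)$ of size $2m$ such that, for every $d$,
\begin{equation}\label{eq:weak}
\frac{V^d(G,\theta,\lambda)}{1+\xi L}\le\frac{\eta^{M,d}_\Phi(X;Y_\xi)}{cm\xi^2}\le\frac{V^d(G,\theta,\lambda)}{1-\xi L}.
\end{equation}
The same bounds relate $V^\infty$ and $\eta^M_\Phi$.
\end{lemma}
\begin{proof}
Gaussian elimination gives $G=\sum_{j=1}^mg_jv_jv_j^{\mathsf T}$ with rational $g_j>0$ and rational vectors $v_j$. The matrix $C_j\defeq\sum_sv_j(s)B_s$ is a linear combination of the values of $F$ whose coefficients sum to zero. Hence $C_j=\E[\ell_j(X)F]$ for a rational function $\ell_j$ of mean zero. Put $L=\max_{j,x}|\ell_j(x)|$ and $c=1/(2\sum_jg_j)$. Let $Y_\xi$ take the value $(j,\pm)$ with conditional probability $cg_j(1\pm\xi\ell_j(x))$ given $X=x$. Then $\E[F|Y_\xi=(j,\pm)]=M\pm\xi C_j$, and
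\begin{equation}\label{eq:output}
\HPhi(\E[F|Y_\xi])=c\sum_{j,\pm}g_j\,D(M\pm\xi C_j\|M).
\end{equation}
The matrices $M\pm C_j/L$ are convex combinations of the values of $F$. Two applications of \eqref{eq:compare} therefore give
\[
\frac{Q_M(C_j)}{1+\xi L}\le Q_{M+tC_j}(C_j)\le\frac{Q_M(C_j)}{1-\xi L},\qquad |t|\le\xi.
\]
Since $\sum_jg_jQ_M(C_j)=\av{G,Z(F)}$, the claim follows from \eqref{eq:breg} and \eqref{eq:output}.
\end{proof}

For $1\le d\le\infty$, the function $\lambda\mapsto\sqrt{V^d(G,\theta,\lambda)}$ is a supremum of norms of affine functions, so it is convex. For rational $G,\theta$ it is finite at every rational $\lambda$, by \eqref{eq:weak} and $\eta^M_\Phi\le1$. It is therefore continuous.

\subsection{Maximizers and their rigidity}

From now on, $m$ is the constant of Proposition~\ref{prop:gram}, and $n_0\defeq2m$.

\begin{lemma}\label{lem:complete}
Let $P_1,\dots,P_m$ be projection matrices, not all zero. Let $I+\Gamma$ be positive definite, with $\sum_{s,t}\Gamma_{st}\tr(P_sP_t)=0$. Then $V^\infty(I+\Gamma,\theta,\lambda)\ge\kappa^\infty(\theta)$ for all $\theta,\lambda$.
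\end{lemma}
\begin{proof}
Let $F^\circ(W)$ be nonconstant with mean $M^\circ$, and put $A^\circ=F^\circ(1)-F^\circ(0)$. Define
\begin{equation}\label{eq:honest}
F(s,w)=F^\circ(w)\otimes P_s+M^\circ\otimes(I-P_s).
\end{equation}
Then $N_s=M=M^\circ\otimes I$ and $B_s=A^\circ\otimes P_s$. It follows that $Z(F)_{st}=Q_{M^\circ}(A^\circ)\tr(P_sP_t)$ and $m\HPhi(F)=\HPhi(F^\circ)\sum_s\tr P_s$. The ratio defining $V^\infty$ thus equals $Q_{M^\circ}(A^\circ)/\HPhi(F^\circ)$. Take the supremum over $F^\circ$.
\end{proof}

The next proposition is the analytic core of the paper. It says that every near-maximizer for $G=I$ has a Gram matrix close to $\cC^d$, with constants that do not depend on $d$.

\begin{proposition}\label{prop:rigid}
There is an absolute constant $\alpha_0<2$ such that the following holds whenever $\Phi$ satisfies (A) or (B). For every $\omega>0$ there is a constant $C_\omega$ such that, for every $\zeta>0$, there are a rational $\theta$, a real $\lambda$ and a number $\kappa_*\le(1+\zeta)\kappa^1(\theta)$ for which
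\[
\Delta\defeq m\kappa_*\HPhi(F)-\tr Z(F)\ge0,\qquad
\dist\big(Z(F),\cC^d\big)\le\omega\tr Z(F)+C_\omega\Delta
\]
for every $d$ and every $d\times d$ function $F$.
\end{proposition}

Appendices~\ref{app:compact} and~\ref{app:power} prove this under (A) and (B), respectively.

\begin{lemma}\label{lem:sound}
Suppose that $\Phi$ satisfies (A) or (B). Let $1\le d\le\infty$, and let $\cL$ be a rational subspace with $\cC^d\cap\cL=\{0\}$. Then there are rational $\theta,\lambda$ and a rational $\Gamma\in\cL^\perp$, with $I+\Gamma$ positive definite, such that $V^d(I+\Gamma,\theta,\lambda)<\kappa^1(\theta)$.
\end{lemma}
\begin{proof}
The set $\{Z\in\cC^d:\tr Z=1\}$ is compact, convex and disjoint from $\cL$. Strict separation and rational approximation give a rational $\Gamma_0\in\cL^\perp$ with $\av{\Gamma_0+I,Z}\le0$ on $\cC^d$. Put $b=\|\Gamma_0+I\|$ and choose $\omega$ with $b\omega\le1/2$. Then choose a rational $0<\delta\le1$ with $\delta bC_\omega\le1/2$ and $I+\delta\Gamma_0$ positive definite. Apply Proposition~\ref{prop:rigid} with $\zeta=\delta/2$. For $Z=Z(F)$,
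\begin{align*}
\av{I+\delta\Gamma_0,Z}&\le(1-\delta)\tr Z+\delta b\,\dist(Z,\cC^d)\\
&\le(1-\delta/2)(\tr Z+\Delta)=(1-\delta/2)\,m\kappa_*\HPhi(F).
\end{align*}
Hence $V^d(I+\delta\Gamma_0,\theta,\lambda)\le(1-\delta^2/4)\kappa^1(\theta)$. By continuity, the strict inequality persists at a nearby rational $\lambda$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main}, \ref{thm:dim} and~\ref{thm:vn}}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that such an algorithm exists. By Lemma~\ref{lem:weak}, it approximates $V^\infty(G,\theta,\lambda)$ and $\kappa^\infty(\theta)$ to any accuracy at rational arguments. Given a Turing machine $T$, search over all rational $\theta,\lambda$, all rational $\Gamma\in\cL_{\Sigma_T}^\perp$ with $I+\Gamma$ positive definite, and all accuracies, for a confirmation that
\[
V^\infty(I+\Gamma,\theta,\lambda)<\kappa^\infty(\theta).
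\]
If $T$ halts, the search never succeeds, by Fact~\ref{fact:mip}, Proposition~\ref{prop:gram}(i) and Lemma~\ref{lem:complete}. If $T$ does not halt, it succeeds, by Proposition~\ref{prop:gram}(ii), Lemma~\ref{lem:sound} and $\kappa^1\le\kappa^\infty$. Running the search in parallel with $T$ would decide the halting problem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dim}]
Suppose that $\eta^{M,d}_\Phi=\eta^M_\Phi$ on all these sources for one finite $d$. Lemma~\ref{lem:weak} gives $V^d=V^\infty$ at rational arguments. If $T$ halts, Lemmas~\ref{lem:complete} and~\ref{lem:sound} then force $\cC^d\cap\cL_{\Sigma_T}\ne\{0\}$. If $T$ does not halt, this intersection is $\{0\}$. By Carath\'eodory's theorem, nontriviality of the intersection is a first-order statement over the reals. Tarski's decision procedure would therefore decide halting.

For rational $\alpha$, the statement $\eta^{M,d}_\Phi(X;Y)>c$ is also first-order over the reals, uniformly in $d$. So $\eta^{M,d}_\Phi$ is computable, and a computable $d(p_{XY},\gamma)$ would contradict Theorem~\ref{thm:main}.
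\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vn}]
Take $\Sigma$ from the last sentence of Fact~\ref{fact:mip}, and the projections $P_s$ from Proposition~\ref{prop:gram}(i). We may place them in a $\mathrm{II}_1$ factor by a trace-preserving embedding. Proposition~\ref{prop:gram}(ii) and Lemma~\ref{lem:sound} give rational $\Gamma\in\cL_\Sigma^\perp,\theta,\lambda$ and a scalar function $F^\circ$ such that
\[
\varrho\defeq\frac{\Phi''(M^\circ)(A^\circ)^2}{\HPhi(F^\circ)}>V^\infty(I+\Gamma,\theta,\lambda).
\]
Define $F$ by \eqref{eq:honest} and $Y_\xi$ by Lemma~\ref{lem:weak}. The mean of $F$ is a scalar, so the scalar Taylor expansion applies to \eqref{eq:output}. With the computation in Lemma~\ref{lem:complete}, it gives
\[
\HPhi(\E[F|Y_\xi])/\HPhi(F)=cm\xi^2(\varrho+o(1))\qquad(\xi\downarrow0).
\]
By \eqref{eq:weak}, this exceeds $\eta^M_\Phi(X;Y_\xi)$ for small $\xi$.
\end{proof}

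\section{Future work}

\textbf{The remaining entropies on the half-line.} We have not settled $t\log t$, or $t^\alpha$ with $1<\alpha\le\alpha_0$, on $[0,\infty)$. In particular, the computability of the matrix hypercontractivity ribbon is still open. The obstacle for our construction is that $F$ may concentrate on a single value of $S$. A compact domain removes the gain from doing so, and under (B) the gain is outweighed because $2-\alpha$ is small in terms of $m$. We have not estimated $m$ or $\alpha_0$.

\begin{thebibliography}{99}
\bibitem{WG} C. Wang and A. Gohari, ``Matrix $\Phi$-entropic measures of dependence,'' arXiv:2610.29576, 2026.
\bibitem{AG} R. Ahlswede and P. G\'acs, ``Spreading of sets in product spaces and hypercontraction of the Markov operator,'' \emph{Ann. Probab.}, vol. 4, 1976.
\bibitem{BG18} S. Beigi and A. Gohari, ``$\Phi$-entropic measures of correlation,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, 2018.
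\bibitem{Rag} M. Raginsky, ``Strong data processing inequalities and $\Phi$-Sobolev inequalities for discrete channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, 2016.
\bibitem{CT} R. Y. Chen and J. A. Tropp, ``Subadditivity of matrix $\varphi$-entropy and concentration of random matrices,'' \emph{Electron. J. Probab.}, vol. 19, 2014.
\bibitem{BG14} S. Beigi and A. Gohari, ``On dimension bounds for auxiliary quantum systems,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014.
\bibitem{Stav} T. Stav, ``A strict dimension hierarchy for quantum information curves on three letters,'' arXiv:2612.44483.
\bibitem{Li} C. T. Li, ``The undecidability of conditional affine information inequalities and conditional independence implication with a binary constraint,'' arXiv:2104.05634.
\bibitem{Bag} ``Undecidability of bag query containment and unconditional linear information inequalities,'' arXiv:2612.24918.
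\bibitem{QCap} ``The uncomputability of quantum capacity,'' arXiv:2612.19998.
\bibitem{GNet} ``The uncomputability of Gaussian network capacity,'' arXiv:2612.51166.
\bibitem{JNVWY} Z. Ji, A. Natarajan, T. Vidick, J. Wright, and H. Yuen, ``$\mathrm{MIP}^*=\mathrm{RE}$,'' arXiv:2001.04383.
\bibitem{CH} H.-C. Cheng and M.-H. Hsieh, ``Characterizations of matrix and operator-valued $\Phi$-entropies, and operator Efron--Stein inequalities,'' \emph{Proc. R. Soc. A}, vol. 472, 2016.
\bibitem{PSSTW} V. I. Paulsen, S. Severini, D. Stahlke, I. G. Todorov, and A. Winter, ``Estimating quantum chromatic numbers,'' \emph{J. Funct. Anal.}, vol. 270, 2016.
\bibitem{KPS} S.-J. Kim, V. Paulsen, and C. Schafhauser, ``A synchronous game for binary constraint systems,'' \emph{J. Math. Phys.}, vol. 59, 2018.
\bibitem{CM} E. Culf and K. Mastel, ``RE-completeness of entangled constraint satisfaction problems,'' arXiv:2410.21223.
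\bibitem{LP} M. Laurent and T. Piovesan, ``Conic approach to quantum graph parameters using linear optimization over the completely positive semidefinite cone,'' \emph{SIAM J. Optim.}, vol. 25, 2015.
\bibitem{SV} J. Sikora and A. Varvitsiotis, ``Linear conic formulations for two-party correlations and values of nonlocal games,'' \emph{Math. Program.}, vol. 162, 2017.
\bibitem{FMS} H. Fu, C. A. Miller, and W. Slofstra, ``The membership problem for constant-sized quantum correlations is undecidable,'' arXiv:2101.11087.
\bibitem{Moore} C. Moore, ``Unpredictability and undecidability in dynamical systems,'' \emph{Phys. Rev. Lett.}, vol. 64, 1990.
\bibitem{Connes} A. Connes, ``Classification of injective factors,'' \emph{Ann. of Math.}, vol. 104, 1976.
\bibitem{Vid} T. Vidick, ``Almost synchronous quantum correlations,'' \emph{J. Math. Phys.}, vol. 63, 2022.
\bibitem{Petz} D. Petz, ``Quasi-entropies for finite quantum systems,'' \emph{Rep. Math. Phys.}, vol. 23, 1986.
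\bibitem{KS} M. Kearns and L. Saul, ``Large deviation methods for approximate probabilistic inference,'' in \emph{Proc. UAI}, 1998.
\end{thebibliography}

\appendices

\section{Proof of Proposition~\ref{prop:gram}}\label{app:gram}

We store $\Sigma$ in the digits of one eigenvalue. Shifting the digits of a real number is a familiar way to simulate a tape \cite{Moore}, and digits are also read by noncommutative equations in \cite{GNet}. Step 2 is a version of the classical von Staudt construction. Step 3 uses Connes' level-set argument \cite{Connes}, which is applied to correlations in \cite{Vid}. We use throughout that a nonzero corner of a matrix ultraproduct is again a matrix ultraproduct.

\subsection*{Step 1: A fixed list of relations}

The unknowns are contractions $w,u,z,p,e,q,g,f_1,\dots,f_7$ in a tracial von Neumann algebra. Write $a_1,\dots,a_6$ for $w,w^*,p,1-p,e,1-e$. The relations have two parameters, $r$ and $t$:
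\begin{enumerate}[(R1)]
\item $w,u$ are unitary, $z=z^*$, the elements $p,e,q,f_c$ are projections, and $\sum_cf_c=1$;
\item $w,p,e$ commute with $u$ and $z$, and every $f_c$ commutes with $uzu^*$;
\item $23z=uzu^*+\sum_c3cf_c$;
\item $g=f_7+\sum_{c\le6}f_ca_c\,ugu^*$ and $f_7\,ugu^*=0$;
\item $eq=q$, $zq=rq$ and $\tau(q)=t$.
\end{enumerate}
Given $\Sigma$, put $p_i=w^ip(w^*)^i$. Each of the products
\begin{equation}\label{eq:words}
ep_i(1-e)\quad(i\in[k]),\qquad ep_ip_j\quad((i,j)\in\mathcal E),\qquad e\prod_{i\in\beta}(1-p_i)\quad(\beta\text{ a block})
\end{equation}
is a word in $a_1,\dots,a_6$. List the indices of these words one after another, each word preceded by the symbol $7$. This gives a cyclic sequence $(c_j)_{j\in\mathbb Z_l}$. The rationals $r_j=\sum_{i\ge0}3c_{j+i}/23^{i+1}$ lie in $(0,1)$ and satisfy $23r_j=3c_j+r_{j+1}$. We take $r=r_0$ and $t=1/(kl)$.

Let $g_j$ be the product $a_{c_j}a_{c_{j+1}}\cdots$ up to, but excluding, the next symbol $7$. Thus if $c_j=7$, then $g_j=1$ and $g_{j+1}$ is one of the words \eqref{eq:words}.

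\emph{A solution $(p_i^\circ)$ of $\Sigma$ in $\cN$ gives a solution of (R1)--(R5) in $\mathbb M_l\otimes\mathbb M_k\otimes\cN$.} On the second factor, indexed by $\mathbb Z_k$, let $w|i\rangle=|i+1\rangle$ and $e=|0\rangle\langle0|$, and let $p=\sum_i|{-i}\rangle\langle-i|\otimes p_i^\circ$. Then $ep_i=p_ie=e\otimes p_i^\circ$, so the words \eqref{eq:words} vanish. On the first factor, let $u|j+1\rangle=|j\rangle$, $z=\sum_jr_j|j\rangle\langle j|$ and $f_c=\sum_{j:c_j=c}|j\rangle\langle j|$. With $g=\sum_j|j\rangle\langle j|\otimes g_j$ and $q=|0\rangle\langle0|\otimes e$, all relations hold.

\emph{A solution of (R1)--(R5) gives a solution of $\Sigma$ in a nonzero corner.} Let $\pi_j$ be the spectral projection of $z$ at $r_j$. It commutes with every $a_c$. Since $\|uzu^*\|_\infty\le1$, (R2) and (R3) give $\pi_j=f_{c_j}u\pi_{j+1}u^*$. Hence $\tau(\pi_j)\le\tau(\pi_{j+1})$ all around the cycle. These traces must be equal, and so
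\[
\pi_j=u\pi_{j+1}u^*\le f_{c_j}.
\]
By (R4), $\pi_jg=\pi_j$ if $c_j=7$, and $\pi_jg=a_{c_j}u(\pi_{j+1}g)u^*$ otherwise. Backward induction gives $\pi_jg=g_j\pi_j$. If $c_j=7$, the second relation in (R4) gives $0=\pi_jugu^*=g_{j+1}\pi_j$. Conjugating by powers of $u$, we find that every word in \eqref{eq:words} annihilates $\pi_0$.

The projection $h=\pi_0e$ dominates $q$ by (R5), so $h\ne0$. The first words in \eqref{eq:words} give $hp_i=hp_ih$, so $h$ commutes with each $p_i$. The remaining words show that the projections $hp_i$ solve $\Sigma$ in the corner with unit $h$.

\subsection*{Step 2: Second moments of projections}

In a finite von Neumann algebra, the contractions are exactly the averages of two unitaries. Substitute such an average for each unknown, and expand (R1)--(R5). Introduce a further unitary for each adjoint, each monomial and each prefix of a monomial. We obtain an equivalent system in a fixed number of unitaries $U_0=1,U_1,U_2,\dots$. It consists of relations $U_aU_b=U_c$, rational linear relations among the $U_a$, and one rational affine equation in the numbers $\re\tau(U_a)$. Only the coefficients depend on $\Sigma$. We include $U_aU_0=U_a$ and $U_0U_a=U_a$ for every $a$.

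Now take as unknowns projections $E_1,E_2,E_3$ and $G^a_{ij}$, $1\le i<j\le3$, and put $S^a_{ij}=2G^a_{ij}-E_i-E_j$. Impose the following conditions:
\begin{enumerate}[(P1)]
\item $E_1+E_2+E_3=1$, $\tau(G^a_{ij}(1-E_i-E_j))=0$, and $(4E_i+E_j+2S^a_{ij})/5$ is a projection;
\item $(1+S^a_{12}+S^b_{23}+S^c_{13})/3$ is a projection, for each relation $U_aU_b=U_c$;
\item the linear relations hold with $S^a_{12}$ in place of $U_a$, and the affine equation holds with $\frac32\tau(S^a_{12}S^0_{12})$ in place of $\re\tau(U_a)$.
\end{enumerate}
A unitary solution gives a solution of (P1)--(P3) in $3\times3$ matrices over the same algebra. Namely, take $E_i=|i\rangle\langle i|$ and $S^a_{ij}=|i\rangle\langle j|\otimes U_a+|j\rangle\langle i|\otimes U_a^*$.

Conversely, assume (P1)--(P3). In the corner with unit $E_i+E_j$, the elements $S^a_{ij}$, $E_i-E_j$ and $(3(E_i-E_j)+4S^a_{ij})/5$ are self-adjoint unitaries. Hence the first two anticommute. Therefore $S^a_{ij}=V^a_{ij}+(V^a_{ij})^*$, where $V^a_{ij}=E_iS^a_{ij}E_j$ is a partial isometry from $E_j$ onto $E_i$.

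The $(1,3)$ block of the idempotence condition in (P2) reads $V^a_{12}V^b_{23}=V^c_{13}$. The triple $(0,0,0)$ thus provides matrix units, which identify the algebra with the $3\times3$ matrices over its corner at $E_1$. The triples $(a,0,a)$ and $(0,a,a)$ show that $V^a_{ij}=|i\rangle\langle j|\otimes U_a$ for a single unitary $U_a$ in that corner. These unitaries solve the unitary system.

Finally, introduce a new unknown projection for each expression that is required to be a projection. An affine relation $x=0$ among projections is equivalent to $\tau(x^2)=0$. So (P1)--(P3) become rational affine equations in the numbers $\tau(P_iP_j)$, for projections $P_1,\dots,P_n$, where $n$ is an absolute constant. We call these the \emph{moment equations}.

\subsection*{Step 3: From PSD matrices to projections}

Let $m=2n+1$, with indices $0$ and $i\pm$ for $i\in[n]$. Define $\cL_\Sigma$ by the following linear equations in $Z$:
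\begin{itemize}
\item $Z_{i+,i-}=0$ for each $i$;
\item $v^{\mathsf T}Zv=0$ for each of the vectors $v=\boldsymbol e_{i+}+\boldsymbol e_{i-}-\boldsymbol e_0$;
\item the moment equations, with $Z_{i+,j+}$ in place of $\tau(P_iP_j)$ and with constant terms multiplied by $Z_{00}$.
\end{itemize}
Part (i) follows by taking the projections $1$, $P_i$ and $1-P_i$.

For (ii), let $0\ne Z\in\cC^\infty\cap\cL_\Sigma$. Since $Z$ is PSD, the first two groups of equations give $Z_{i+,i+}+Z_{i-,i-}=Z_{00}$. We may therefore assume $Z_{00}=1$. Take a sequence of tuples of PSD matrices $(K,N_{i\pm})$ whose Gram matrices tend to $Z$.

Put $D_i=N_{i+}-N_{i-}$, and let $P_i$ project onto the range of $(D_i)_+$. Since $\tr N_{i\pm}(D_i)_\pm\ge\|(D_i)_\pm\|^2$,
\[
\sum_\pm\|N_{i\pm}-(D_i)_\pm\|^2\le\|N_{i+}\|^2+\|N_{i-}\|^2-\|D_i\|^2=2\tr N_{i+}N_{i-}=o(1).
\]
Hence $\|K-|D_i|\|=o(1)$, and both $KP_i$ and $P_iK$ are within $o(1)$ of $N_{i+}$. Let $\Pi_t$ be the spectral projection of $K^2$ on $(t,\infty)$, so that $\int_0^\infty\Pi_t\,dt=K^2$. If $K$ has eigenvalues $k_u$, then by Cauchy--Schwarz,
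\[
\int_0^\infty\|(I-\Pi_t)P_i\Pi_t\|^2dt=\frac12\sum_{u,v}|(P_i)_{uv}|^2|k_u^2-k_v^2|\le\frac12\|KP_i-P_iK\|\,\|KP_i+P_iK\|=o(1).
\]
Round the eigenvalues of $\Pi_tP_i\Pi_t$ to $0$ or $1$, obtaining a projection $P_i^t\le\Pi_t$. As $\min\{x,1-x\}^2\le x-x^2$ on $[0,1]$, we have $\|P_i^t-\Pi_tP_i\Pi_t\|\le\|(I-\Pi_t)P_i\Pi_t\|$. Since $\int\tr\Pi_t\,dt=1+o(1)$, another application of Cauchy--Schwarz gives
\[
Z_{i+,j+}=\tr(KP_iP_jK)+o(1)=\int_0^\infty\tr(P_i^tP_j^t)\,dt+o(1).
\]
Up to $o(1)$, the right side is a convex combination of normalized second moments of projection matrices. Direct sums approximate any such combination. Hence the moment equations have a solution in a matrix ultraproduct. By Steps 2 and 1, $\Sigma$ is approximately solvable. \qed

\section{Proof of Proposition~\ref{prop:rigid} on compact intervals}\label{app:compact}

Put $\varphi=\Phi''$. Since $1/\varphi$ is positive and concave and $\varphi$ is bounded, $\varphi$ extends to a positive, continuous, convex function on $\cI$. Let $\cJ$ be the interval of its minimizers. If $\varphi$ is affine on a nondegenerate interval, concavity of $1/\varphi$ makes it constant there, so that interval lies in $\cJ$. Define
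\[
w(f,x)=\int_0^1(1-t)\varphi(x+t(f-x))\,dt,\qquad\kappa=\max_{f,x\in\cI}\frac{\varphi(x)}{w(f,x)},
\]
and let $\cK$ be the compact set where the maximum is attained. Taking $x\notin\cJ$ and $f\in\cJ$ shows that $\kappa>2$. So for $(f,x)\in\cK$, the function $\varphi$ drops below $\varphi(x)$ somewhere between $x$ and $f$. Thus $x\notin\cJ$, and $f-x$ is nonzero and points from $x$ towards $\cJ$. Consequently there is a continuous $\sigma:\cI\to[-1,1]$ with $\sigma(x)=\sgn(f-x)\in\{\pm1\}$ on $\cK$.

\subsection*{Step 1: A sharp inequality for two matrices}

Let $F,M$ have spectra in the interior of $\cI$, with $A=F-M\ne0$. As for quasi-entropies \cite{Petz}, we use the left and right multiplication operators $\mathsf L$ and $\mathsf R$ on Hilbert--Schmidt space. Let $\mu_1,\mu_2,\mu_3$ be the joint spectral measures of the commuting pairs
\[
(\mathsf L_F,\mathsf R_M),\qquad(\mathsf L_M,\mathsf R_M),\qquad(\mathsf L_A,\mathsf R_M)
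\]
in the unit vector $A/\|A\|$. They have the same second marginal, and $\mu_2$ is symmetric.

If $Fu=fu$ and $Mv=xv$, then $\av{u,Av}=(f-x)\av{u,v}$. Expanding the trace in \eqref{eq:breg} in these two eigenbases gives $D(F\|M)=\|A\|^2\int w\,d\mu_1$. Also $Q_M(A)=\|A\|^2\int\Phi'^{[1]}d\mu_2$. Hence $\delta\defeq\kappa D(F\|M)-Q_M(A)$ satisfies
\begin{equation}\label{eq:deficit}
\frac{\delta}{\|A\|^2}=\int\big(\kappa w(f,x)-\varphi(x)\big)d\mu_1+\int\Big(\frac{\varphi(x')+\varphi(x)}2-\Phi'^{[1]}(x',x)\Big)d\mu_2.
\end{equation}
Both integrands are continuous and nonnegative, the second by convexity of $\varphi$. So $\delta\ge0$.

\subsection*{Step 2: Stability}

Define
\[
R=\varphi(M)^{1/4}|A|\varphi(M)^{1/4}\ge0,\qquad U=A\,\sigma(M)\varphi(M)^{1/2},
\]
\[
e=\|R-U\|+\big\|\mathsf D\Phi'(M)[A]-A\,\sigma(M)^2\varphi(M)\big\|.
\]
We claim that $e/\|A\|\to0$ along any sequence of pairs, of any dimensions, for which $\delta/\|A\|^2\to0$.

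Passing to a subsequence, assume that each $\mu_i$ has a weak limit $\bar\mu_i$. By \eqref{eq:deficit}, $\bar\mu_1$ is supported on $\cK$. Hence the common second marginal is supported where $x\notin\cJ$ and $\sigma(x)^2=1$. The second integrand in \eqref{eq:deficit} vanishes only if $x=x'$ or $x,x'\in\cJ$. So $\bar\mu_2$ is supported on the diagonal. It follows that the second term of $e$ is $o(\|A\|)$, and that $\|[\psi(M),A]\|=o(\|A\|)$ for every continuous $\psi$.

Next, $(\mathsf L_F-\mathsf R_M)A^k=A^{k+1}+[M,A^k]$ and $\|[M,A^k]\|\le k\|A\|_\infty^{k-1}\|[M,A]\|$. All operator norms are bounded, because $\cI$ is compact. Induction therefore gives
\[
\|(\mathsf L_F-\mathsf R_M)^kA-\mathsf L_A^kA\|=o(\|A\|)\qquad\text{for each }k.
\]
Comparing mixed moments, we see that $\bar\mu_3$ is the image of $\bar\mu_1$ under $(f,x)\mapsto(f-x,x)$. The bounded function $(\sgn a-\sigma(x))^2$ is continuous and zero at every point $(a,x)$ of the support of $\bar\mu_3$. Its $\mu_3$-integral thus tends to zero, which means that $\||A|-A\sigma(M)\|=o(\|A\|)$. Together with the commutator estimate for $\psi=\varphi^{1/4}$, this gives $\|R-U\|=o(\|A\|)$. The claim follows.

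Since $e=O(\|A\|)$ always, the claim implies that for every $\omega'>0$ there is a constant $C'$, independent of the dimension, with
\begin{equation}\label{eq:stable}
e^2\le\omega'\|A\|^2+C'\delta.
\end{equation}
This holds trivially for $A=0$ as well.

\subsection*{Step 3: The Gram matrix}

Take $\lambda=1/(1-\theta)$ and $\kappa_*=\kappa/(\theta(1-\theta)^2)$. Then $\tilde A_s\defeq F(s,1)-M$ equals $(1-\theta)B_s$. Let $\delta_s,R_s,U_s,e_s$ be the quantities above for the pair $(F(s,1),M)$. Since $m\HPhi(F)\ge\theta\sum_sD(F(s,1)\|M)$, we have
\[
(1-\theta)^2\Delta\ge\sum_s\delta_s\ge0.
\]
The entry $(1-\theta)^2Z(F)_{st}=Q_M(\tilde A_s,\tilde A_t)$ is within $\|\tilde A_s\|e_t$ of $\av{U_s,U_t}$. The latter is within $O(e_s\|\tilde A_t\|+\|\tilde A_s\|e_t)$ of $\tr R_sR_t$. Also $\|\tilde A_s\|^2=O(Q_M(\tilde A_s))$. With \eqref{eq:stable} and Young's inequality, this gives
\[
\dist(Z(F),\cC^d)\le\omega\tr Z(F)+C_\omega\Delta,
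\]
where $C_\omega$ depends on neither $d$ nor $\theta$.

It remains to choose $\theta$. Take interior points $f\ne x$ with $\varphi(x)/w(f,x)>\kappa/(1+\zeta)$. The scalar function $F^\circ(1)=f$, $F^\circ(0)=x-\theta(f-x)/(1-\theta)$ has mean $x$ and entropy $\theta(f-x)^2w(f,x)+O(\theta^2)$. Hence $(1+\zeta)\kappa^1(\theta)\ge\kappa_*$ for all small $\theta$. \qed

\section{Proof of Proposition~\ref{prop:rigid} for power entropies}\label{app:power}

Put $\epsilon=2-\alpha\in(0,1/2]$, and rescale $\Phi$ so that $\Phi''(t)=t^{-\epsilon}$. We fix $\theta=49/100$. The notation $x\lesssim y$ means that $x$ is at most $y$ times a constant depending only on $m$. In particular, that constant is independent of $\epsilon$ and of the dimension.

\subsection*{Step 1: Resolvent calculus}

Let $\nu$ be the multiple of $r^{1-\epsilon}dr$ on $(0,\infty)$ with $\int(1+r)^{-2}d\nu=1$. Then $\Phi'^{[1]}(x,y)=\int(x+r)^{-1}(y+r)^{-1}d\nu$. Given a \emph{base point} $R>0$, write
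\[
\hat A(r)=(R+r)^{-1/2}A(R+r)^{-1/2}.
\]
For a matrix function $Y(r)$, put $\av Y=\int\tr Y\,d\nu$ and $\|Y\|_\nu^2=\av{Y^*Y}$. Then $Q_R(A,B)=\av{\hat A\hat B}$, and $Q_R(A)$ is decreasing in $R$.

For $k\ge2$, the derivative of $\av{\hat A_1\cdots\hat A_k}$ with respect to the base point, in direction $C$, is minus the sum of the $k$ cyclic insertions of $\hat C$. The same expression is homogeneous of degree $2-\epsilon-k$ in $R$. Euler's identity for $k=2,3$ therefore gives
\begin{align}
\epsilon\,Q_R(A,B)&=2\re\av{\hat A\hat R\hat B},\label{eq:e2}\\
(1+\epsilon)\av{\hat A\hat B\hat C}&=\av{\hat A\hat R\hat B\hat C}+\av{\hat A\hat B\hat R\hat C}+\av{\hat A\hat B\hat C\hat R}.\label{eq:e3}
\end{align}
Call $B$ \emph{$K$-bounded} if $-KR\le B\le KR$. In that case $\hat B=\hat R^{1/2}P\hat R^{1/2}$ with $\|P\|_\infty\le K$. As $0\le\hat R\le I$, identity \eqref{eq:e2} yields, for every Hermitian $C$,
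\begin{equation}\label{eq:small}
\|\hat B\|_\infty\le K,\qquad\|\hat C\hat B\|_\nu=\|\hat B\hat C\|_\nu\le K\|\hat R^{1/2}\hat C\|_\nu\le K\sqrt{\epsilon\,Q_R(C)}.
\end{equation}

\subsection*{Step 2: One biased bit}

Fix $s$, and write $N,A,B$ for $N_s,A_s,B_s$. Then $F(s,1)=N+(1-\theta)A$ and $F(s,0)=N-\theta A$, so $-3N\le A\le3N$. By Taylor's formula, the conditional entropy given $S=s$ is
\[
J=\int_{-\theta}^{1-\theta}G(u)\,Q_{N+uA}(A)\,du,\qquad G(u)=\min\{\theta(1-\theta-u),\,(1-\theta)(\theta+u)\}.
\]
Moreover, $m\HPhi(F)$ is the sum over $s$ of $J+D(N\|M)$. As in the Kearns--Saul inequality \cite{KS}, the bias produces an extremizer at a nonzero amplitude, which we now locate.

The normalized version of $G$ is a triangular density with mean $1/150$ and second moment in $[1/24,1/23]$. Let $\chi(x)$ be the mean of $u(1+ux)^{-1-\epsilon}$ under this density. For $x\in[0,1]$ we have $0.51\le1+ux\le1.51$, and so $1/72\le-\chi'(x)\le1/2$. Hence $\chi(a)=0$ for some $a\in[1/75,1/2]$. Put
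\[
d\rho(u)=G(u)(1+ua)^{-\epsilon}du,\qquad\kappa_*=\Big(\int d\rho\Big)^{-1},\qquad v(u)=\frac u{1+ua}.
\]
Then $\int v\,d\rho=0$, and $\kappa_*$ lies between two positive absolute constants. The scalar choice $N=1$, $A=a$ has $J=a^2/\kappa_*$. Thus $\kappa_*\le\kappa^1(\theta)$, as required.

Let $A'=A-aN$ and $h(v)=Q_{N+vA'}(A)$. Since $N+uA=(1+ua)(N+v(u)A')$, homogeneity gives $J=\int h(v(u))\,d\rho(u)$. With hats taken at the base point $N+vA'$,
\[
h''(v)=4\av{\hat A^2\hat A'^2}+2\av{\hat A\hat A'\hat A\hat A'}\ge2y(v),\qquad y(v)\defeq\|\hat A\hat A'\|_\nu^2.
\]
For $|v|\le1/8$ we have $N+vA'\ge N/2$, so $A'$ is $8$-bounded at this base point. Each of the four insertions of $\hat A'$ into $y=\av{\hat A\hat A'\hat A'\hat A}$ has modulus at most $8y$. Hence $|y'|\le32y$, and $y(v)\ge\exp(-4)\,y(0)$ for $|v|\le1/8$. By convexity of $h$, throughout the range of $v(u)$,
\[
h(v)\ge h(0)+vh'(0)+\exp(-4)\,y(0)\min\{v^2,1/64\}.
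\]
Integrating against $\rho$ gives, with an absolute constant $c_0>0$,
\begin{equation}\label{eq:slice}
\kappa_*J\ge Q_N(A)+c_0\,y(0).
\end{equation}

\subsection*{Step 3: Moving the base point from $N$ to $M$}

Take $\lambda=-a\epsilon/2$. For $t\in[0,1]$, put
\[
C=M-N,\qquad R_t=N+tC,\qquad B_t=A+\tfrac{a\epsilon}2\,tC,\qquad B_t'=B_t-aR_t.
\]
In this step the subscript is the path parameter, and hats are taken at $R_t$. The path $(R_t,B_t)$ runs from $(N,A)$ to $(M,B)$. Since $N\le mM$, we have $N\le mR_t$ and $-mR_t\le tC\le R_t$. Hence $B_t$ and $B_t'$ are $5m$-bounded. Define
\[
\Theta_t=\|\hat B_t\hat B_t'\|_\nu,\qquad q_t=\sqrt{\epsilon\,Q_{R_t}(C)},\qquad\Lambda=\int_0^1q_t\,dt,
\]
so that $\Theta_0^2=y(0)$. From $[\hat B_t,\hat B_t']=-a[\hat B_t,\hat R_t]$ we get
\begin{equation}\label{eq:comm}
\|[\hat B_t,\hat R_t]\|_\nu\le2\Theta_t/a.
\end{equation}

By \eqref{eq:e2} and the choice of $\lambda$,
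\[
\frac d{dt}Q_{R_t}(B_t)=a\epsilon\,Q_{R_t}(B_t,C)-2\av{\hat B_t^2\hat C}=-2\re\av{\hat B_t\hat B_t'\hat C}.
\]
By \eqref{eq:e3},
\[
(1+\epsilon)\av{\hat B_t\hat B_t'\hat C}=\av{[\hat B_t,\hat R_t]\hat B_t'\hat C}+\av{\hat B_t\hat B_t'\hat R_t\hat C}+2\av{\hat B_t\hat B_t'\hat C\hat R_t}.
\]
Cauchy--Schwarz, \eqref{eq:small} and \eqref{eq:comm} now give $|\frac d{dt}Q_{R_t}(B_t)|\lesssim\Theta_tq_t$.

Next we differentiate $\Theta_t^2=\av{(\hat B_t\hat B_t')(\hat B_t'\hat B_t)}$. Each resulting term either inserts $\hat C$ or replaces one factor by a bounded multiple of $\hat C$. In every term, one of the two bracketed products is left intact. In the other, $\hat C$ is adjacent to a $5m$-bounded factor. So $|\frac d{dt}\Theta_t^2|\lesssim\Theta_tq_t$ by \eqref{eq:small}. Integrating the two differential inequalities yields
\begin{equation}\label{eq:path}
\Theta_t\lesssim\Theta_0+\Lambda,\qquad|Q_M(B)-Q_N(A)|\lesssim(\Theta_0+\Lambda)\Lambda.
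\end{equation}

To bound $\Lambda$, note that $2\min\{t,1-t\}R_{1/2}\le R_t\le2R_{1/2}$. Monotonicity, homogeneity and $\epsilon\le1/2$ give
\[
\int_0^1Q_{R_t}(C)\,dt\le2Q_{R_{1/2}}(C),\qquad D(N\|M)=\int_0^1t\,Q_{R_t}(C)\,dt\ge\tfrac14Q_{R_{1/2}}(C).
\]
Hence $\Lambda^2\le8\epsilon D(N\|M)$. Combining this with \eqref{eq:slice} and \eqref{eq:path}, we obtain
\[
\Delta_s\defeq\kappa_*\big(J+D(N\|M)\big)-Q_M(B)\ge c_0\Theta_0^2+\frac{\kappa_*}{8\epsilon}\Lambda^2-c_1(\Theta_0+\Lambda)\Lambda,
\]
where $c_1$ depends only on $m$. There is thus an absolute constant $\epsilon_0\in(0,1/2]$ such that, for $\epsilon<\epsilon_0$, the right side is at least $\frac{c_0}2(\Theta_0^2+\Lambda^2)$. We set $\alpha_0=2-\epsilon_0$. Then $\Delta=\sum_s\Delta_s\ge0$. By \eqref{eq:path} at $t=1$, with hats taken at $M$,
\begin{equation}\label{eq:defect}
\|\hat B_s(\hat B_s-a\hat M)\|_\nu^2\lesssim\Delta_s\qquad\text{for every }s\in[m].
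\end{equation}

\subsection*{Step 4: The Gram matrix}

All hats are now taken at $M$, subscripts again range over $[m]$, and constants in $O(\cdot)$ may depend on $\epsilon$. Applying \eqref{eq:e3} to the right side of \eqref{eq:e2} gives
\begin{align*}
\epsilon(1+\epsilon)Z(F)_{st}&=4\re\av{\hat B_s\hat M^2\hat B_t}+2\av{\hat B_s\hat M\hat B_t\hat M}\\
&=6\av{\hat B_s\hat M\hat B_t\hat M}+2\av{[\hat B_s,\hat M]^*[\hat B_t,\hat M]}.
\end{align*}
The commutator term is $O(\Delta)$, by \eqref{eq:comm} and \eqref{eq:defect}. The other term is $6\av{U_sU_t}$, where $U_s=\hat M^{1/2}\hat B_s\hat M^{1/2}$. The case $s=t$ shows that $\|U_s\|_\nu^2=O(Z(F)_{ss})$.

Let $W_s=(\hat B_s)_-$, and let $\Pi$ project onto its range. Then $\Pi\hat B_s(\hat B_s-a\hat M)=W_s^2+aW_s\hat M$. The two summands have inner product $a\tr W_s^3\hat M\ge0$. Hence, by \eqref{eq:defect},
\[
a^2\|\hat M^{1/2}W_s\hat M^{1/2}\|_\nu^2\le a^2\|W_s\hat M\|_\nu^2\le\|\hat B_s(\hat B_s-a\hat M)\|_\nu^2=O(\Delta).
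\]
So $U_s$ is within $O(\sqrt\Delta)$ of the PSD-valued function $U_s^+=\hat M^{1/2}(\hat B_s)_+\hat M^{1/2}$. The matrix $(\av{U_s^+U_t^+})_{s,t}$ is an integral of elements of the closed convex cone $\cC^d$, so it lies in $\cC^d$. We conclude that
\[
\dist(Z(F),\cC^d)=O\big(\sqrt{\Delta\tr Z(F)}+\Delta\big).
\]
Young's inequality completes the proof. \qed

\end{document}
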